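# Cutsets Characterize EF1 Division of (n−1)-Connected Graphs Among n Agents with a Common Additive Valuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph *guarantees* connected EF1 allocations for $n$ agents if, whatever their valuations in a given class, its vertices can be divided into $n$ connected shares that are envy-free up to one item. Bilò et al. characterized these graphs for two agents. For more agents, Chen and Zwicker identified obstructions called *cutsets*, and showed that excluding them is not always enough. We prove a converse to their obstruction theorem at the highest connectivity at which a cutset can block $n$ agents. For every $n\ge3$, an $(n-1)$-connected graph guarantees connected EF1 allocations for $n$ agents with *CA* (common and additive) valuations if and only if deleting any $n-1$ vertices leaves at most $n$ components. In particular, a 2-connected graph gives this guarantee to three agents exactly when no two vertices cut it into four or more components. The condition can be tested in polynomial time, even when $n$ is part of the input. For each $n\ge 3$, we show that cutsets stop being the only obstruction if the connectivity is lowered to $n-2$, if the common valuation is merely monotone, or if the discounted item must be an outer one.

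## 1 Introduction

An interval can be divided without envy into connected pieces, for any number of agents [18]. For indivisible goods one asks instead for *envy-freeness up to one good* (EF1) [7]: any envy should vanish when a single item is discounted from the envied share. Fair division of graphs [5] combines the two settings. The goods are the vertices of a graph, and every share must induce a connected subgraph. The basic problem is to decide which graphs guarantee a connected EF1 allocation for $n$ agents. For two agents the answer is known.

**Proposition 1** ([2]). *A connected graph guarantees connected EF1 allocations for two agents if and only if it contains no trident. This holds for common additive valuations and for arbitrary monotone ones. It also holds if discounting the item must leave the share connected.*

A trident is a vertex, or a suitable subgraph, that separates the graph into at least three parts. Chen and Zwicker [10] extended tridents to *cutsets*, which obstruct EF1 for any number of agents. They also found an eight-vertex graph, the JCS graph, that has no cutset and still fails for three agents. They noted that no analogue of Proposition 1 was known for three agents. This leaves the following question.

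**Question 1.** *For $n\ge3$ agents, when are cutsets the only obstruction to connected EF1 allocations?*

**Our contributions.** A cutset can block $n$ agents only in a graph of connectivity at most $n-1$. We show that in $(n-1)$-connected graphs, and for common additive (CA) valuations, cutsets are the only obstruction (Theorem 1). The guarantee fails exactly when some $n-1$ vertices leave more than $n$ components. Since connected graphs are the 1-connected ones, this extends the CA case of Proposition 1 to every number of agents.

Under CA valuations, the theorem settles the three-agent problem for all 2-connected graphs. It also gives the guarantee to four agents on every 3-connected planar graph. For any graph of connectivity $\kappa\ge2$, it decides the CA guarantee for all $n\le\kappa+1$ in polynomial time.

None of the hypotheses can be dropped (Theorem 2). Chen and Zwicker suggested that common additive and common monotone valuations might part ways once there are more than two agents. Our results show that they do so for every $n\ge3$.

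**Related work.** Traceable graphs guarantee EF1 for any number of agents with monotone valuations [2, 14]. According to a recent preprint [19], every graph of toughness at least $10^{29}$ is traceable. Our condition concerns only smallest separators, and it allows toughness arbitrarily close to zero.

Positive results for non-traceable graphs and $n\ge3$ have concerned special families. Bei et al. [1] classified the trees and complete bipartite graphs that work for three agents. Igarashi and Zwicker [15] treated subdivisions of the lips graph, also for three agents. Chen and Zwicker [10] treated cases with $n\ge|V|-2$. These results allow different agents to have different valuations, which ours does not. For common monotone valuations, Bousquet et al. [4] found non-traceable graphs that work for every $n$.

The closest work in graph theory is the theorem of Győri [13] and Lovász [17]: a $k$-connected graph has a partition into $k$ connected parts with prescribed sizes and roots. Weighted versions appear in [8, 9]. We need $k+1$ parts. Partitions into more parts than the connectivity are known for special unweighted classes, such as plane triangulations [12].

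We use Lovász's complex of spanning arborescences. Lemma 2(a) below is the homotopy form of his theorem. The idea of counting a contested item only in part and rounding afterwards follows [2, 14]. The new ingredients are a description of the first holes in Lovász's complex, given in Lemma 2(b), and a way to extract an EF1 allocation from such a hole.

**Paper outline.** Section 2 gives the definitions and the easy implications. Section 3 develops the topological tools, proves the main theorem, and presents the counterexamples. Section 4 draws consequences for recognition and for the spectrum of a graph. Section 5 lists open problems.

## 2 Preliminaries: EF1 Divisions and Cutsets

Let $G=(V,E)$ be a finite simple graph. It is *$k$-connected* if $|V|>k$ and deleting fewer than $k$ vertices never disconnects it. If deleting a set $S$ of $k$ vertices disconnects such a graph, then every component of $G-S$ is adjacent to every vertex of $S$.

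A *connected allocation* $(A_1,\dots,A_n)$ is a partition of $V$ into sets that are connected or empty. Under a common valuation $v$, it is *EF1* if for all $i,j$ either $v(A_i)\ge v(A_j)$, or $v(A_i)\ge v(A_j\setminus\{x\})$ for some $x\in A_j$. It is *EF1$_{\rm outer}$* if $x$ can always be chosen so that $A_j\setminus\{x\}$ is connected or empty. We write *CM* for common monotone valuations.

A *CA* valuation is given by weights $w:V\to\mathbb R_{\ge0}$, with $w(A)=\sum_{x\in A}w(x)$. Put $w^-(A)=w(A)-\max_{x\in A}w(x)$ and $w^-(\emptyset)=0$. An allocation is EF1 for $w$ exactly when it has a *level*, that is, a number $\theta$ such that
$$w^-(A_i)\le\theta\le w(A_i)\qquad\text{for all } i .$$

**Definition 1** (cutset [10]). A *cutset* consists of disjoint connected vertex sets $C_1,\dots,C_t$ (its *members*), positive integers $\tau_1,\dots,\tau_t$, and a partition of the remaining vertices into $m\ge 2+\sum\tau_i$ nonempty, pairwise non-adjacent *parts*. The following conditions must hold.

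- Each part has at most one neighbor in each member.
- Each member $C_i$ is either a single vertex with $\tau_i=1$ (*type I*), or is adjacent to exactly $2\tau_i+1$ parts, through distinct vertices (*type II*).
- Type-II members are pairwise non-adjacent.

The *valence* is $\sum\tau_i$. The *critical interval* consists of the integers $n$ with $\sum\tau_i<n<m$.

Chen and Zwicker proved that the EF1 guarantee fails under CM valuations for every $n$ in the critical interval. If at most one member has type II, it fails under CA valuations too. In $(n-1)$-connected graphs these obstructions take a simple form.

**Lemma 1.** *Let $n\ge3$ and let $G$ be $(n-1)$-connected. Then $n$ lies in the critical interval of some cutset if and only if some $n-1$ vertices leave at least $n+1$ components. In that case some CA valuation admits no connected EF1 allocation for $n$ agents.*

*Proof.* Consider a cutset of valence at most $n-1$ with $m\ge n+1\ge4$ parts. Each part has at least $n-1$ neighbors, and at most one in each member. So there are exactly $n-1$ members, each with $\tau_i=1$ and each adjacent to all $m$ parts. As $m>3$, none has type II. Thus the members are $n-1$ vertices leaving at least $n+1$ components.

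Conversely, such a set $S$ of vertices is a cutset with $n$ in its critical interval. As in [10], give weight 1 to each vertex of $S$ and to one vertex in each of $n+1$ components, and give weight 0 to the rest. The total is $2n$, so EF1 requires every share to be worth 2. But some share misses $S$, and that share is worth at most 1. ∎

## 3 Forest Complexes and Main Characterization Theorem

We first describe the idea informally. Suppose we move between connected allocations by passing single vertices from one share to another. To balance $n$ shares we need $n-1$ vertices in transit at once, and a vertex in transit cannot be used to connect anything. In an $(n-1)$-connected graph these vertices may form a separator. A set $Q$ behind them is then stranded, so the space of allocations has a hole, and the balanced point may fall into it.

Our remedy is to set aside in advance the heaviest set $L$ that a separator cuts off, and to start $n-1$ agents on that separator. Any set $Q$ stranded later weighs no more than $L$. Shifting $L$ between two agents therefore leaves one of them with enough room to absorb all of $Q$. A separate argument is needed when the stranded set is $L$ itself. That is where the bound on the number of components is used.

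### 3.1 Forest complexes and dead ends

A *rooted digraph* $D$ is a finite digraph with a set $R$ of *roots*, which no arc enters. It is *$k$-robust* if, after deleting any set of fewer than $k$ non-roots, every remaining vertex is reachable from a root. For $I\subseteq R$, let $D_I$ be obtained by deleting the roots outside $I$. We write $\Delta(Z)$ for the simplex with vertex set $Z$.

**Definition 2** (cells and dead ends). A *partial cell* $\pi$ has a set $U$ of non-roots as its *domain*. It assigns to each $v\in U$ a nonempty set $\pi(v)\subseteq U\cup R$ of in-neighbors, called the *parents* of $v$. A vertex with several parents is *loose*. Roots, and vertices with exactly one parent, are *firm*. We require that every parent be firm and that the parent relation have no cycles.

The *dimension* of $\pi$ is $\sum_{v\in U}(|\pi(v)|-1)$, which is at least the number of loose vertices. If $U$ contains all non-roots, $\pi$ is a *cell*. If it does not, and no firm vertex has an out-neighbor outside $U$, then $\pi$ is a *dead end*.

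We identify a cell $\sigma$ with the polytope $\prod_v\Delta(\sigma(v))$. Faces of cells are cells, so the cells form a polyhedral complex $Y(D)$, the *forest complex*. Its 0-cells are the spanning forests with one tree growing out of each root. A point $y\in Y(D)$ has a coordinate $y(v,q)\ge0$ for each arc $q\to v$, with $\sum_q y(v,q)=1$.

We regard $Y(D_I)$ as a subcomplex of $Y(D)$. For a partial cell $\pi$, let $Y_\pi$ be the subcomplex of cells $\sigma$ with $\sigma(v)\subseteq\pi(v)$ for all $v$ in the domain of $\pi$.

**Example 1.** Take two roots, each with arcs to $t_1$ and $t_2$, and add arcs from $t_1$ and $t_2$ to $q$. This digraph is 2-robust. Making both $t_1$ and $t_2$ loose strands $q$, and gives a dead end of dimension 2. The forest complex is a cycle of length eight, which surrounds the missing square.

All homology below has coefficients in $\mathbb Z_2$. A space is *topologically $m$-connected* if it is nonempty and every map into it from a sphere of dimension at most $m$ extends to the ball.

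We use two standard facts. Suppose a finite polyhedral complex $Z$ is covered by subcomplexes $Z_i$, and every nonempty intersection of one or more of them is topologically $m$-connected. Let $\mathcal N$ be the nerve of this cover.

- **(N1)** If $\mathcal N$ is topologically $m$-connected, then so is $Z$ [3].
- **(N2)** If $m\ge0$ and $H_{m+1}(\mathcal N)=0$, then the images of the groups $H_{m+1}(Z_i)$ generate $H_{m+1}(Z)$.

Fact (N2) follows from the Mayer–Vietoris spectral sequence [6, VII.4]. Its rows $1,\dots,m$ vanish and $E^2_{m+1,0}=H_{m+1}(\mathcal N)=0$. So only $E^1_{0,m+1}=\bigoplus_i H_{m+1}(Z_i)$ contributes in total degree $m+1$.

**Lemma 2.** *Let $D$ be $k$-robust, where $k\ge1$.*

*(a) $Y(D)$ is topologically $(k-2)$-connected.*

*(b) If $k\ge2$, then $H_{k-1}(Y(D))$ is generated by the images of the groups $H_{k-1}(Y_\pi)$, where $\pi$ ranges over the dead ends of dimension $k$. Each such dead end has exactly $k$ loose vertices.*

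*Proof.* The loose vertices of a dead end separate the non-roots outside its domain from the roots. So there are at least $k$ of them, which proves the last sentence.

We prove the other assertions with $Y_\pi$ in place of $Y(D)$, for every partial cell $\pi$. In (b) we then use only dead ends whose complexes lie in $Y_\pi$. The lemma is the case of the empty domain. We induct first on the number of non-roots outside the domain $U$, and then on $\dim\pi$. If $\pi$ is a cell, then $Y_\pi$ is convex and both assertions hold. So assume it is not.

A *facet* of $\pi$ is obtained by removing one parent from one loose vertex. Let $F$ be the set of non-roots outside $U$ that have a firm in-neighbor. For $v\in F$, let $\pi+v$ extend $\pi$ by making all firm in-neighbors of $v$ its parents.

The complexes $Y_{\pi'}$, for facets $\pi'$, and $Y_{\pi+v}$, for $v\in F$, cover $Y_\pi$. To see this, let $\sigma$ be a cell of $Y_\pi$ lying in no $Y_{\pi'}$. Then $\sigma$ agrees with $\pi$ on $U$. The parent relation of $\sigma$ is acyclic, so some non-root $v\notin U$ has all its parents in $U\cup R$. These are firm in $\sigma$, hence in $\pi$. Therefore $v\in F$ and $\sigma$ lies in $Y_{\pi+v}$.

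Now take a nonempty subfamily of this cover. View its facets as faces of the polytope $P=\prod_{v\in U}\Delta(\pi(v))$. If they have no common point, the subfamily has empty intersection. Otherwise the intersection is $Y_{\pi''}$, where $\pi''$ is their common face, extended by the chosen vertices of $F$ with the parents specified above. (With no facets chosen, the common face is $\pi$.) This partial cell precedes $\pi$ in the induction. So $Y_{\pi''}$ is topologically $(k-2)$-connected, and in particular nonempty.

If $F\ne\emptyset$, the nerve is therefore a cone, and both assertions follow from (N1), (N2) and induction.

If $F=\emptyset$, then $\pi$ is a dead end of some dimension $d\ge k$. The nerve is that of the facets of $P$, so it is homotopy equivalent to a $(d-1)$-sphere. Then (N1) gives (a). If $d>k$, then (N2) and induction give (b). If $d=k$, then (b) holds because $\pi$ is itself a dead end of dimension $k$. ∎

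**Lemma 3.** *Suppose that $D_I$ is $|I|$-robust whenever $I\subseteq R$ and $1\le|I|\le k$. Then there is a continuous map from the $(k-1)$-skeleton of $\Delta(R)$ to $Y(D)$ that sends each face $\Delta(I)$ into $Y(D_I)$, and sends vertices to 0-cells.*

*Proof.* Send each root $r$ to a 0-cell of the nonempty complex $Y(D_{\{r\}})$. Then treat the faces in order of increasing dimension. The boundary of $\Delta(I)$ is a sphere of dimension $|I|-2$, already mapped into $Y(D_I)$. By Lemma 2(a), this map extends over $\Delta(I)$. ∎

### 3.2 Values and rounding

Suppose now that the roots are $r_1,\dots,r_n$, one for each agent, and that the non-roots carry weights $w$. At a point $y$ of the forest complex, the words *parent*, *firm* and *loose* refer to the smallest cell containing $y$.

Agent $i$ *owns* a firm vertex if following parents from it leads to $r_i$. Her *core* is the set of firm non-roots she owns. Put $\psi(t)=\max(0,2t-1)$, and define
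$$u_i(y)=\sum_v w(v)\sum_{\substack{q\text{ a parent of }v\\ q\text{ owned by }i}}\psi\big(y(v,q)\big).$$
On each closed cell the parents have fixed owners, so $u=(u_1,\dots,u_n)$ is continuous.

A loose vertex $v$ *leans* to $i$ if $y(v,q)>1/2$ for some parent $q$ owned by $i$. A vertex leans to at most one agent. Thus $u_i(y)$ is the weight of the core of $i$, plus a proper fraction of the weight of each vertex leaning to $i$.

To *round* $y$, let each non-root choose a parent with the largest coordinate. This gives a spanning forest. We write $A_i(y)$ for the set of non-roots in the tree of $r_i$.

**Lemma 4.** *Let $y$ lie in a cell of dimension at most $d$. Suppose there are $d$ agents, each of whom has a vertex leaning to her. Then*
$$w^-(A_i(y))\le u_i(y)\le w(A_i(y))\qquad\text{for every agent } i.$$

*Proof.* There are at most $d$ loose vertices. So there are exactly $d$, and they lean to distinct agents. Hence $A_i(y)$ is the core of $i$ together with at most one further vertex, which is the vertex leaning to $i$. ∎

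### 3.3 Main theorem

**Theorem 1** (Main Theorem). *Let $n\ge3$ and let $G$ be $(n-1)$-connected. The following are equivalent.*

*(i) $G$ guarantees connected EF1 allocations for $n$ agents with CA valuations.*

*(ii) No cutset of $G$ has $n$ in its critical interval.*

*(iii) Deleting any $n-1$ vertices from $G$ leaves at most $n$ components.*

*Proof.* By Lemma 1, it remains to show that (iii) implies (i). Put $k=n-1\ge2$. Assume (iii), and suppose that $w$ admits no connected EF1 allocation.

This says that $\max_j w^-(A_j)>\min_i w(A_i)$ for each of finitely many allocations, which is an open condition on $w$. So we may take the weights to be positive and algebraically independent over $\mathbb Q$. In particular, distinct vertex sets have distinct weights. Since cores are disjoint, we obtain the following.

**(G)** *Among agents who have the same positive value $u_i(y)$, at most one has no vertex leaning to her.*

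**The separator.** For a set $T$ of $k$ vertices, let $\mathrm{light}(T)$ be the total weight of all components of $G-T$ except the heaviest. Choose $S=\{s_1,\dots,s_k\}$ to maximize $\mathrm{light}(S)$. Let $C$ be the heaviest component of $G-S$, and fix any $s_n\in C$. By (iii), we can list the other components as $L_1,\dots,L_k$, padding the list with empty sets if necessary. Let $L$ be their union.

**Two digraphs.** The rooted digraph $\hat D$ has roots $r_1,\dots,r_n$ and non-roots $V$. Its arcs are:

- the arcs $r_i\to s_i$, for $1\le i\le n$;
- both orientations of every edge of $G$, except that no arc goes from $L$ to $S$;
- both arcs between any two vertices of $S$.

Let $X=Y(\hat D)$. Suppose that rounding a point of $X$ gives every agent a nonempty set. Then each $s_i$ has parent $r_i$, so no arc inside $S$ is used, and the allocation is connected in $G$. Consequently:

**(R)** *No point of $X$ rounds to an allocation that has a positive level.*

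The digraph $D$ is obtained from $\hat D$ by replacing $L$ with a single new vertex $\ell$. This vertex has an arc from each vertex of $S$ and no outgoing arcs. We add $\ell$ even if $L$ is empty.

For every nonempty set $I$ of roots, $D_I$ is $\min(|I|,k)$-robust. Indeed, delete fewer than $\min(|I|,k)$ non-roots. Some $s_i$ with $r_i\in I$ survives, and what remains of $G$ is connected. Take a path there from $s_i$ to any surviving vertex of $C\cup S$. Each of its excursions into $L$ can be replaced by an arc inside $S$. Finally, $\ell$, if not deleted, is reached through a surviving vertex of $S$. In particular, $D$ is $k$-robust.

**Dividing $L$.** We next turn the coordinates of $\ell$ into a division of $L$. We do this so that $s_j$ reaches into other components only when it holds all of $L_j$.

**Claim 1.** *There is a continuous map $f:Y(D)\to X$ that preserves the coordinates of the vertices of $C\cup S$ and has the following two properties.*

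*(a) If $\ell$ is firm with parent $s$, then in the image all vertices of $L$ are firm and descend from $s$, in a way that depends only on $s$.*

*(b) At every point of the image, and for every $j\le k$: if $s_j$ is a parent of a vertex of $L\setminus L_j$, then every vertex of $L_j$ is firm and has its parent in $L_j\cup\{s_j\}$.*

*Proof of Claim 1.* Let $D^j$ have roots $S$, non-roots $L_j$, and the arcs of $\hat D$ that end in $L_j$. For nonempty $J\subseteq S$, the digraph $D^j_J$ is $|J|$-robust. Indeed, deleting $S\setminus J$ and fewer than $|J|$ vertices of $L_j$ leaves $G$ connected, and a path can then leave $L_j$ only through $J$. Let $h_j:\Delta(S)\to Y(D^j)$ be the map given by Lemma 3.

For $x=\sum_i x_is_i\in\Delta(S)$, put $e_i=\max(0,kx_i-1)$. Define $z^j(x)\in\Delta(S)$ by
$$z^j(x)=\begin{cases}s_j&\text{if }kx_j\ge1,\\[2pt] kx_j\,s_j+(1-kx_j)\dfrac{\sum_i e_is_i}{\sum_i e_i}&\text{if }kx_j<1.\end{cases}$$
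In the second case $\sum_i e_i\ge1-kx_j>0$. The map $z^j$ is continuous, because the last term tends to zero as $kx_j\to1$. The support of $z^j(x)$ lies in the support of $x$.

Given a point of $Y(D)$ at which $\ell$ has coordinates $x$, let $f$ give each $L_j$ the coordinates $h_j(z^j(x))$. The only vertices of $S$ that become parents of vertices in $L$ are parents of $\ell$, and these are firm. So the result is a point of $X$.

If $x=s$ is a vertex of $\Delta(S)$, then $z^j(x)=s$ for all $j$, which gives (a). For (b), suppose that $s_j$ is a parent of a vertex in $L_i$, where $i\ne j$. Then $s_j$ lies in the support of $z^i(x)$, so $e_j>0$. Hence $z^j(x)=s_j$, and $h_j(s_j)$ is a 0-cell of $Y(D^j_{\{s_j\}})$. ⋄

**A degree.** Write $X^{(d)}$ for the $d$-skeleton of $X$. At any point $y\in X^{(k)}$ some vertex of $V$ is firm, because $|V|>k$. So $u(y)\ne0$.

The coordinates of $u(y)$ cannot all be equal. If they were, then by (G) there would be $k$ agents with leaning vertices, and Lemma 4 would contradict (R).

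So we may subtract from $u(y)$ the mean of its coordinates and normalize. This gives a continuous map $\varphi:X^{(k)}\to\Sigma$, where $\Sigma$ is the $(k-1)$-dimensional unit sphere in $\{\xi\in\mathbb R^n:\sum_i\xi_i=0\}$. It induces a homomorphism
$$\delta:H_{k-1}(X)\cong H_{k-1}(X^{(k)})\longrightarrow H_{k-1}(\Sigma)=\mathbb Z_2 .$$
Call a subcomplex $Z$ of $Y(D)$ *essential* if $\delta\circ (f|_Z)_*$ is nonzero on $H_{k-1}(Z)$.

**Claim 2.** *Let $Z$ be essential, let $X'$ be a subcomplex of $X$ containing $f(Z)$, and let $\xi\in\mathbb R^n$ be a non-constant vector. Then there are a point $y$ in the $(k-1)$-skeleton of $X'$ and numbers $\theta$ and $t>0$ such that $u_i(y)=\theta+t\xi_i$ for all $i$.*

*Proof of Claim 2.* Every class in $H_{k-1}(X')$ comes from the $(k-1)$-skeleton of $X'$. So the restriction of $\varphi$ to that skeleton is nonzero on $H_{k-1}$. A map into $\Sigma$ that misses a point is null-homotopic, so this restriction is onto. ⋄

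**Claim 3.** *There is a dead end $\pi$ of $D$, of dimension $k$, such that $Y_\pi$ is essential.*

*Proof of Claim 3.* By Lemma 2(b), it suffices to show that $Y(D)$ is essential. Let $R=\{r_1,\dots,r_n\}$. Lemma 3 gives a map $g:\partial\Delta(R)\to Y(D)$, and $f\circ g$ sends each proper face $\Delta(I)$ into $Y(\hat D_I)$.

Apply cellular approximation one face at a time, in order of increasing dimension, working inside $Y(\hat D_I)$ for the face $\Delta(I)$. This yields a map $\gamma:\partial\Delta(R)\to X^{(k-1)}$ that is homotopic to $f\circ g$ and still sends $\Delta(I)$ into $Y(\hat D_I)$.

On $Y(\hat D_I)$ we have $u_i=0$ whenever $r_i\notin I$. Therefore
$$x\longmapsto u(\gamma(x))\Big/\sum_i u_i(\gamma(x))$$
maps every face of $\partial\Delta(R)$ into itself, and so is homotopic to the identity. Composing it with the radial homeomorphism $\partial\Delta(R)\to\Sigma$ gives $\varphi\circ\gamma$. Hence $\varphi\circ\gamma$ is nonzero on $H_{k-1}$. ⋄

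Fix such a dead end $\pi$. Let $T$ be its set of $k$ loose vertices, and let $Q\neq\emptyset$ be the set of non-roots outside its domain. Each of $s_1,\dots,s_n$ has a root as an in-neighbor, so it lies in the domain. Also $\ell\notin T$. Otherwise, since $\ell$ has no outgoing arcs, the other $k-1$ vertices of $T$ would separate $Q$ from the roots.

The next two claims give the desired contradiction.

**Claim 4.** *The case $T\ne S$ is impossible.*

*Proof of Claim 4.* The set $S\setminus T$ is nonempty and its vertices are firm. So $\ell$ lies in the domain and is firm, and $Q\subseteq C$.

*Step 1: $w(Q)\le w(L)$.* Every neighbor in $G$ of a vertex of $Q$ lies in $Q\cup T$. So $Q$ is a union of components of $G-T$, and it misses $S\setminus T$. Thus $w(L)=\mathrm{light}(S)\ge\mathrm{light}(T)>0$.

Every nonempty $L_j$ is disjoint from $T$ and adjacent to all of $S$. So $L\cup(S\setminus T)$ lies in a single component $K$ of $G-T$, and $K$ misses $Q$. Since $w(K)>w(L)\ge\mathrm{light}(T)$, the component $K$ is the heaviest one. Therefore $w(Q)\le\mathrm{light}(T)\le w(L)$.

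*Step 2: placing $L$.* We may replace the parent of $\ell$ in $\pi$ by any $s\in S\setminus T$. The old and new parents are both firm throughout $Y_\pi$. So sliding the coordinates of $\ell$ from one to the other is a homotopy within $Y(D)$, and $Y_\pi$ remains essential.

Let $b_i$ be the weight of the firm vertices of $\pi$ in $C\cup S$ that agent $i$ owns. We choose $s$, with owner $p$, and an agent $a\ne p$ such that $b_a\le b_p$. If some agent has $b_a=0$, take that agent and any $s\in S\setminus T$. Otherwise each $s_i$ is firm and owned by $i$. As $k\ge2$, we can then take $\{a,p\}=\{1,2\}$ in the appropriate order, and $s=s_p$.

By Claim 1(a), $X'=f(Y_\pi)$ is a subcomplex of $X$. Throughout $X'$, the vertices outside $T\cup Q$ are firm and have fixed owners. Those owned by $p$ weigh $b_p+w(L)$, and those owned by $a$ weigh $b_a$.

*Step 3: agent $a$ takes the surplus.* Apply Claim 2 with $\xi_a=1$ and $\xi_i=0$ for $i\neq a$. We obtain a point $y$ with $u_a(y)>\theta$ and $u_i(y)=\theta$ for all $i\ne a$. In particular,
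$$\theta=u_p(y)\ge b_p+w(L)>0 .$$
By (G), there are $k-1$ agents other than $a$ with leaning vertices. Write $A_i=A_i(y)$. Lemma 4 gives $w(A_a)>\theta$, and $w^-(A_i)\le\theta\le w(A_i)$ for $i\ne a$.

Each of those $k-1$ agents receives a vertex of $T\cup Q$. A path from a root can enter $Q$ only from $T$, so each of them receives a vertex of $T$. This leaves at most one vertex of $T$ for $a$. Hence
$$w^-(A_a)\le b_a+w(Q)\le b_p+w(L)\le\theta .$$
So the allocation has level $\theta$, contradicting (R). ⋄

**Claim 5.** *The case $T=S$ is impossible.*

*Proof of Claim 5.* Now $s_n$ is the only firm out-neighbor of a root, so agent $n$ owns every firm non-root of $\pi$. The set $C$ is connected, contains $s_n$, and has no loose vertex. As $\pi$ is a dead end, all of $C$ is therefore firm and owned by $n$.

Put $\lambda=w(C)$, and for $j\le k$ put
$$m_j=w(L_j\cup\{s_j\})-\lambda\ne0 .$$
Call $j$ *long* if $m_j>0$ and *short* if $m_j<0$. Recall that $w(L_j)\le\lambda$. If every $j\le k$ were long, the connected allocation $(L_1\cup\{s_1\},\dots,L_k\cup\{s_k\},C)$ would have level $\lambda$. So some agent is short.

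*Step 1: choosing a point.* Let $X'$ consist of the cells of $X$ that agree with $\pi$ on $C$ and have the property in Claim 1(b). Both conditions pass to faces, so $X'$ is a subcomplex containing $f(Y_\pi)$.

Apply Claim 2 with any nonzero $\xi\ge0$ such that $\xi_n=0$. At the resulting point $y$, we have $u_j\ge u_n\ge\lambda>0$ for all $j$. Now $u_j>0$ forces $y(s_j,r_j)>1/2$, because $s_j$ is the only out-neighbor of $r_j$. So $s_j$ contributes only to $u_j$, is rounded to $j$, and is owned by $j$ if it is firm. It follows that $S\cup L$ contributes nothing to $u_n$. Thus $\theta=u_n=\lambda$.

The choice $\xi=(1,\dots,1,0)$ shows that $w(S\cup L)>k\lambda$, so some agent is long. We may therefore take $\xi_j=\max(m_j,0)$ for $j\le k$. For the rest of the proof, $y$ is the point obtained from this second choice. For some $t>0$ it satisfies
$$u_j=\lambda\ \text{ if $j$ is short or $j=n$},\qquad u_j=\lambda+tm_j\ \text{ if $j$ is long}.$$

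*Step 2: long agents stay in their own components.* Say that $j\le k$ *borrows* if, at $y$, the vertex $s_j$ is a parent of a vertex of $L\setminus L_j$.

- If $j$ does not borrow, then $A_j(y)\subseteq L_j\cup\{s_j\}$ and $u_j\le\lambda+m_j$.
- If $j$ borrows, then $s_j$ is firm. By the property in Claim 1(b), the core of $j$ contains $L_j\cup\{s_j\}$, so $u_j\ge\lambda+m_j$.

A short agent $j$ has $u_j>\lambda+m_j$, so she borrows. Thus $s_j$ is a parent of some $v\in L_i$ with $i\ne j$. Then $v$ is not in the core of $i$. So $i$ does not borrow, and moreover $u_i<\lambda+m_i$.

Since $u_i\ge\lambda$, agent $i$ is long and $t<1$. Hence every long agent $j$ has $u_j<\lambda+m_j$, and no long agent borrows.

*Step 3: counting leaning vertices.* Let $K_j$ be the core of agent $j\le k$. If no vertex leans to $j$, then $u_j=w(K_j)$. This cannot happen for a short agent, since $K_j\ne C$.

Suppose it happens for two long agents $i$ and $j$. Eliminating $t$ gives
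$$\big(w(K_i)-w(C)\big)\,m_j=\big(w(K_j)-w(C)\big)\,m_i .$$
By algebraic independence, this is an identity of polynomials in the vertex weights. By Step 2, $K_i\subseteq L_i\cup\{s_i\}$ and $K_j\subseteq L_j\cup\{s_j\}$. Set the variables of $L_j\cup\{s_j\}$ to zero and cancel the factor $-w(C)$. The identity becomes $w(K_i)=w(L_i\cup\{s_i\})$, which means $t=1$. This contradicts Step 2.

So at least $k-1$ agents have leaning vertices, and Lemma 4 applies. Write $A_j=A_j(y)$. For short agents and for agent $n$, the lemma gives $w^-(A_j)\le\lambda\le w(A_j)$. For a long agent it gives $w(A_j)>\lambda$. A long agent also has $s_j\in A_j\subseteq L_j\cup\{s_j\}$, so $w^-(A_j)\le w(L_j)\le\lambda$. The allocation has level $\lambda$, contradicting (R). ⋄

Claims 4 and 5 exclude both cases, so $w$ admits a connected EF1 allocation after all. ∎

### 3.4 Counterexamples

The proof uses additivity to compare $Q$ with $L$. It also discounts separator vertices, whose removal may disconnect a share. Neither feature can be avoided, and the connectivity cannot be lowered.

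**Theorem 2.** *Let $n\ge3$.*

*(a) Some $(n-1)$-connected graph $J_n$ satisfies the conditions of Theorem 1, but has no connected EF1 allocation for $n$ agents under a certain CM valuation. Under a certain CA valuation, it has no connected EF1$_{\rm outer}$ allocation for $n$ agents.*

*(b) Some $(n-2)$-connected graph has no cutset with $n$ in its critical interval, but has no connected EF1 allocation for $n$ agents when all vertices have weight 1.*

*Proof.* (a) The graph $J_n$ has $2n-1$ pairwise non-adjacent *hubs*. For each set $B$ of $n-1$ hubs, it has one more vertex $z_B$, whose neighborhood is $B$. Thus $J_3$ is $K_5$ with every edge subdivided once.

Any two hubs are joined by at least $n$ internally disjoint paths. For $n=3$ there are four such paths. For $n\ge4$ the two hubs have $\binom{2n-3}{n-3}\ge 2n-3\ge n$ common neighbors.

Now delete a set $Z$ of at most $n-1$ vertices. All remaining hubs lie in one component. That component also contains every remaining $z_B$, unless $B=Z$. So $J_n$ is $(n-1)$-connected, and $n-1$ vertices leave at most two components.

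Write $N[h]$ for a hub $h$ together with its neighbors. A connected set whose only hub is $h$ lies in $N[h]$. Consider two valuations:

- $v(A)$ is the least number of sets $N[h]$ needed to cover $A$. This valuation is monotone.
- $w(A)$ is the number of hubs in $A$. This valuation is additive, and $w\le v$.

Suppose that a connected allocation is EF1 for $v$, or EF1$_{\rm outer}$ for $w$. Some share has at most one hub, and so is worth at most 1 under either valuation. Hence no share has three hubs. So $n-1$ shares have two hubs each, and the last share has one.

The vertex discounted from a two-hub share, in comparison with the last share, must be a hub. The rest of that share lies in $N[h]$, where $h$ is its other hub. For $v$, this is because the rest is worth at most 1. For $w$, it is because the rest is connected.

Let $B$ be the set of the $n-1$ discounted hubs. Every allocated vertex then lies in $B$ or in some $N[h]$ with $h\notin B$. So $z_B$ belongs to no share, a contradiction.

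(b) Start with a triangle and $n-1$ isolated vertices. Add $n-2$ vertices, each adjacent to every other vertex. This graph is $(n-2)$-connected and has $2n$ vertices. Its independence number is $n$, so no cutset has more than $n$ parts.

With unit weights, a connected EF1 allocation would be a perfect matching. But the $n-1$ formerly isolated vertices have only $n-2$ neighbors among them, so there is none. ∎

For $n=3$, the JCS graph of [10] is a stronger example for the connectivity hypothesis, since it has no cutset at all. Theorem 1 shows that every graph with no cutset that fails for three agents under a CA valuation must have a cut vertex, provided it is connected.

## 4 Recognition and the EF1 Spectrum

Adapting the spectrum of [10] to plain EF1, define the *CA spectrum* of $G$ as follows. Its $n$th entry is *yes* if $G$ guarantees connected EF1 allocations for $n$ agents with CA valuations, and *no* otherwise. Finding cutsets of a given valence is NP-hard [10]. Nevertheless, the spectrum can be computed up to and including the first position at which a *no* can occur.

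**Corollary 1.** *Let $G$ have connectivity $\kappa\ge2$. The first $\kappa$ entries of its CA spectrum are yes. Entry $\kappa+1$ is no if and only if some $\kappa$ vertices leave at least $\kappa+2$ components. This can be decided in time polynomial in $|V|$, with exponent independent of $\kappa$.*

*Proof.* One agent is trivial. Two agents are covered by Proposition 1, since a 2-connected graph has no trident. Theorem 1 covers $3\le n\le\kappa+1$.

Cheriyan and Thurimella [11] list all sets of $\kappa$ vertices that leave at least three components in a $\kappa$-connected graph, in time polynomial in $\kappa$ and $|V|$. It remains to count the components left by each listed set. ∎

The condition holds automatically in several large classes.

**Corollary 2.** *Under CA valuations, connected EF1 allocations are guaranteed*

*(1) for three agents, on every subdivision of a 3-connected graph;*

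*(2) for four agents, on every 3-connected planar graph;*

*(3) for $n\ge3$ agents, on every $(n-1)$-connected graph with no induced $K_{1,n+1}$, and in particular on every such graph of maximum degree at most $n$.*

*Proof.* In each case the graph is $(n-1)$-connected. Suppose that a set $S$ of $n-1$ vertices leaves at least $n+1$ components. Each vertex of $S$ has a neighbor in each component, so it is the center of an induced $K_{1,n+1}$. This proves (3).

Contracting the components yields a $K_{n-1,n+1}$ minor. For $n=4$ this contradicts planarity, which proves (2).

In case (1), both vertices of $S$ have degree at least four, so they belong to the original 3-connected graph. Deleting them leaves one main component, and possibly the interior of the subdivided edge between them. That makes at most two components, a contradiction. ∎

With unit weights, Theorem 1 becomes a statement of pure graph theory. Let $k\ge2$, and let $G$ be a $k$-connected graph in which no $k$ vertices leave more than $k+1$ components. Then $G$ has a partition into $k+1$ connected parts whose sizes differ by at most one. For equal sizes and unspecified roots, this is one more part than the Győri–Lovász theorem provides.

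## 5 Conclusion

For $n\ge3$ agents with a common additive valuation, cutsets are the only obstruction to connected EF1 allocations in $(n-1)$-connected graphs. Several questions remain open.

First, we have not classified the graphs with cut vertices that work for three agents. For CA valuations, this is now the only part of the three-agent problem that is left.

Second, Theorem 2 rules out an extension to monotone valuations, but not to additive valuations that differ between agents. We do not know whether Theorem 1 holds for those, even when $n=3$.

Third, our proof gives no efficient way to find the allocation. Without connectivity constraints, an EF1 allocation can be found in polynomial time [16]. It would be interesting to know whether the same is true under the hypotheses of Theorem 1.
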